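# Set and Multiset Weisfeiler–Leman Are Strictly Weaker than $k$-WL for Every $k\ge3$, and the Gap Grows at Least Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-graph networks and the $k$-GNNs of Morris et al. store features on unordered sets of vertices, whereas the $k$-dimensional Weisfeiler–Leman test ($k$-WL) colors ordered tuples. Discarding the order saves a factor of about $k!$ in the number of states. We show that it also reduces distinguishing power. For every $k\ge3$, both set $k$-WL and the multiset $k$-WL of Zhao et al. are strictly weaker than $k$-WL on connected uncolored graphs. No fixed increase in $k$ repairs the loss. For every $\ell\ge24$, we construct two connected graphs of bounded degree with $O(\ell)$ vertices that $\ell$-WL separates, but that neither unordered test separates at any order below $5\lfloor\ell/3\rfloor$. Lowered by one, this bound also holds for local, global and hierarchical $k$-GNNs of arbitrary width and depth. These models therefore need order at least $5\ell/3-O(1)$ to match $\ell$-WL on all graphs. We do not determine whether $5/3$ is optimal.

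## 1 Introduction

Higher-order graph neural networks (GNNs) overcome the limits of message passing by attaching features to groups of vertices. Their power is usually measured against $k$-WL, whose states are ordered $k$-tuples. Some architectures use tuples as well [11]. The original $k$-GNN of Morris et al. [12] instead uses $k$-element subsets, and exchanges messages between subsets that differ in one vertex. Its combinatorial counterpart is called set $k$-WL.

Line graphs are the simplest unordered domain, since an edge has no first endpoint. Yang [16] proves that $3$-WL on the line graph $L(G)$ nevertheless retains every distinction that $3$-WL makes between connected graphs other than $K_3$ and $K_{1,3}$. His proof needs a separate cancellation argument for edges whose ends cannot be ordered canonically. His experiments also include a $3$-GNN, for which he lists set $3$-WL as a bound distinct from $3$-WL. The two settings are closely related. Set $2$-WL is color refinement on a vertex-colored copy of $L(K_n)$, and set $k$-WL runs on the Johnson graph, a higher-rank line graph of $K_n$ in the sense of [10]. This suggests asking whether refinement can also make up for the missing order on larger sets.

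Sato's survey [14] notes that set $3$-WL is weaker than $3$-WL. The set test, however, also merges messages that $k$-WL keeps apart. Zhao et al. [17] isolate the role of order with multiset $k$-WL, which permits repeated vertices and keeps one message for each deleted member. They prove that it is bounded by $k$-WL, characterize it by a pebble game, and show that it separates Cai–Fürer–Immerman (CFI) pairs that $(k-1)$-WL misses. They leave open whether the two hierarchies coincide. For pairs of vertices, a related phenomenon is known in algebraic combinatorics: proper Jordan schemes show that symmetrized refinement can stop at a coarser partition than ordinary refinement [13].

**Contributions.** We answer the question of Zhao et al. negatively at every order $k\ge3$: set and multiset $k$-WL are both strictly weaker than $k$-WL (Theorem 1). We then show that the hierarchies drift apart. For $\ell\ge24$, either unordered test needs order at least $5\lfloor\ell/3\rfloor$ to contain $\ell$-WL, even on connected graphs of bounded degree (Theorem 2). Corollary 2 gives the consequence for $k$-GNNs.

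Our graphs are built from CFI parity gadgets [2], in the form used by Fürer [6], and the analysis adapts the cops-and-robber method of Dawar and Richerby [3]. The new ingredient is a bundle of interchangeable gadgets in which the sign of a permutation is itself a parity bit. Ordered pebbles on the bundle record this bit. An unordered set of pebbles has a symmetry that changes it.

## 2 Background and Conventions

Graphs are finite, simple, undirected and uncolored. We write $\{\!\{\cdot\}\!\}$ for a multiset, and count members with multiplicity. For a multiset $A$, the multisets $A+y$ and $A-x$ are obtained by adding one copy of $y$ and by removing one copy of $x$. The symbol $\operatorname{HASH}$ denotes an injective encoding shared by the graphs being compared.

A refinement *separates* two graphs if their color histograms differ at some round. We write $\mathsf A\preceq\mathsf B$ if $\mathsf B$ separates every pair that $\mathsf A$ separates, and $\mathsf A\prec\mathsf B$ if the converse also fails.

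**WL convention.** As in [16, 17], $k$-WL means the oblivious test. For $k\ge2$, a tuple $\mathbf v\in V(G)^k$ is first colored by the equalities and adjacencies among its coordinates. The update is
$$
c_{t+1}(\mathbf v)=\operatorname{HASH}\Bigl(c_t(\mathbf v),\ \bigl(\{\!\{c_t(\mathbf v[i\leftarrow y]):y\in V(G)\}\!\}\bigr)_{i=1}^k\Bigr).
$$

The *bijective $k$-pebble game* on $G,H$ uses $k$ pairs of pebbles. In each round Spoiler lifts a pair, and Duplicator names a bijection $V(G)\to V(H)$. Spoiler then places the pair on a vertex of $G$ and on its image, which we call the *response*. Duplicator loses if the pebbles do not define a partial isomorphism.

The following are equivalent [2, 7, 9]:

- $k$-WL does not separate $G$ and $H$;
- Duplicator has a winning strategy;
- $G$ and $H$ satisfy the same sentences of the $k$-variable counting logic $\mathsf C^k$.

In a winning position for Duplicator, the pebbled tuples satisfy the same $\mathsf C^k$ formulas.

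## 3 Unordered WL

### 3.1 Set and Multiset Refinement

In all three tests below, the initial color of a state is the isomorphism type of the subgraph it induces, with each vertex labeled by its multiplicity.

*Set $k$-WL* [12] colors the $k$-element subsets $A\subseteq V(G)$ by
$$
c_{t+1}(A)=\operatorname{HASH}\bigl(c_t(A),\ \{\!\{c_t(A-x+y):x\in A,\ y\notin A\}\!\}\bigr).
$$

A $k$-GNN may distinguish local replacements, for which $xy$ is an edge, from global ones. *Edge-aware set $k$-WL* models this by using the entries $(\mathbf 1[xy\in E(G)],\,c_t(A-x+y))$ in the same update. For $k=1$, it has the power of ordinary color refinement.

*Multiset $k$-WL* [17] colors the multisets of $k$ vertices by
$$
c_{t+1}(A)=\operatorname{HASH}\Bigl(c_t(A),\ \bigl\{\!\!\bigl\{\,\{\!\{c_t(A-x+y):y\in V(G)\}\!\}:x\in A\,\bigr\}\!\!\bigr\}\Bigr).
$$

The following upper bound is known; see [17].

**Proposition 1.** *For $k\ge2$, set $k$-WL $\preceq k$-WL and multiset $k$-WL $\preceq k$-WL.*

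*Proof.* By induction on $t$, the round-$t$ color of a tuple determines the round-$t$ color of its underlying multiset. For a tuple with distinct entries, it also determines the color of its underlying set. The number of tuples representing a state is determined by the initial color of that state. Hence the tuple histogram determines both unordered histograms. ∎

### 3.2 A Certificate of Indistinguishability

The next definition is a variant of the doubly bijective game of [17].

**Definition 1 (Unordered system).** A *position* is a pair $(A,\varphi)$, where $A$ is a multiset of vertices of $G$ and $\varphi$ is a partial isomorphism from $G$ to $H$ whose domain is the support of $A$. An *unordered $k$-system* is a nonempty family $\mathcal I$ of positions with $|A|\le k$ that satisfies two conditions.

- **(U1)** If $(A,\varphi)\in\mathcal I$, then its restriction to every submultiset of $A$ lies in $\mathcal I$.
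- **(U2)** If $(A,\varphi)\in\mathcal I$ and $|A|<k$, there is a bijection $f:V(G)\to V(H)$ such that, for each $y\in V(G)$, some $(A+y,\psi_y)\in\mathcal I$ satisfies $\psi_y(y)=f(y)$ and $\psi_y(A)=\varphi(A)$.

The ordinary pebble game would require $\psi_y$ to extend $\varphi$. Here only the image multiset must be preserved.

**Lemma 1.** *Suppose that there is an unordered $k$-system for $G,H$. Then set and multiset $j$-WL do not separate $G,H$ for any $j\le k$, and edge-aware set $j$-WL does not separate them for any $j\le k-1$.*

*Proof.* We first show by induction on $t$ that $c_t(A)=c_t(\varphi(A))$ whenever $(A,\varphi)\in\mathcal I$ and $A$ is a state of the test. The case $t=0$ holds because $\varphi$ is a partial isomorphism.

For the multiset test, fix $x\in A$ and apply (U1) and (U2) to $A-x$. By induction, the resulting bijection $f$ satisfies
$$
c_t(A-x+y)=c_t\bigl(\varphi(A)-\varphi(x)+f(y)\bigr).
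$$
Thus the messages for $x$ and $\varphi(x)$ agree.

For the set test, note that $y\in A-x$ exactly when $f(y)\in\varphi(A-x)$, since $\psi_y$ is injective. The displayed equality therefore matches the colors of all $j$-sets containing $A-x$ with those of all $j$-sets containing $\varphi(A-x)$. Remove the equal terms $c_t(A)$ and $c_t(\varphi(A))$, and take the multiset union over $x$.

For the edge-aware test, apply (U2) to $A$ itself. The map $(x,y)\mapsto(\psi_y(x),f(y))$ is a bijection between the replacements at $A$ and those at $\varphi(A)$. It preserves adjacency. It also preserves the color of the new set, by (U1) applied to $A-x+y\subseteq A+y$. This completes the induction.

Call a function $\theta$ on the multisets of one fixed size in both graphs *invariant* if $\theta(A)=\theta(\varphi(A))$ for all positions of that size in $\mathcal I$. If $\theta$ is invariant, then so is $A\mapsto\sum_y\theta(A+y)$, by (U2). Start with the indicator of a color, extended by zero to multisets that are not states, and descend to the empty multiset. This shows that both graphs have equally many $j$-tuples representing states of that color. Each such state has the same number of representing tuples, so the histograms agree. ∎

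**Remark 1 (Mixing orders).** Lemma 1 remains true if a test is run at all orders up to $j$ together. Each state may also receive the multiset of colors of the states obtained by deleting one member and, below order $j$, the multiset for adding one vertex. These extra messages agree by (U1) and (U2), respectively.

## 4 Expressivity Analysis

### 4.1 Strictness at Every $k\ge3$

**Theorem 1 (Strict containment).** *For every $k\ge3$, there are connected graphs $G,H$ that are separated by $k$-WL and admit an unordered $k$-system. Consequently,*
$$
\text{set }k\text{-WL}\prec k\text{-WL},
\qquad
\text{multiset }k\text{-WL}\prec k\text{-WL}.
$$

*Proof idea.* We use parity gadgets over a complete bipartite graph with $k-1$ vertices on the left. Pebbling the left side confines a parity error to one vertex on the right, where the last pebble exposes it. Two left gadgets are interchangeable, however, and exchanging them moves the error to another right vertex. This exchange can be made to preserve the pebbled set. Appendix A.5 gives the full proof. ∎

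**Remark 2 (Order two).** The range in Theorem 1 is sharp for the multiset test. At stabilization of multiset $2$-WL, let $\operatorname{row}(x)$ be the multiset of colors of $\{\!\{x,y\}\!\}$ over all $y$. The color of $\{\!\{x,y\}\!\}$ determines adjacency and $\{\!\{\operatorname{row}(x),\operatorname{row}(y)\}\!\}$. Hence $\operatorname{row}$ is a stable vertex coloring, and the test has the power of color refinement, as does $2$-WL.

### 4.2 A Linear Gap

Theorem 1 leaves open the possibility that a few extra orders always suffice. The next theorem excludes it.

**Theorem 2 (Linear gap).** *There is an absolute constant $\Delta$ with the following property. For every $w\ge8$, there are connected graphs $G,H$ with $O(w)$ vertices and maximum degree at most $\Delta$ that are separated by $3w$-WL and admit an unordered $(5w-1)$-system.*

*Proof idea.* Take a graph $B$ of maximum degree at most three whose line graph has treewidth $w-1$. Trapping a parity error in $B$ requires blocking $w$ edges at once. We replace each edge by a bundle of three interchangeable gadgets, so that three ordered pebbles block it.

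Four unordered pebbles never block it. If one of the three gadgets is empty, the error passes through that gadget. Otherwise only one further pebble is available. No single vertex tells all three pebbled gadgets apart, so a transposition survives, and this transposition carries the error across. Appendix A.6 gives the full proof. ∎

**Corollary 1 (No additive shift).** *Let $\ell\ge24$. If set or multiset $k$-WL separates every pair of connected graphs of maximum degree at most $\Delta$ that $\ell$-WL separates, then*
$$
k\ge5\lfloor\ell/3\rfloor.
$$
*For edge-aware set $k$-WL, the same hypothesis implies $k\ge5\lfloor\ell/3\rfloor-1$.*

*Proof.* Apply Theorem 2 with $w=\lfloor\ell/3\rfloor$, followed by Lemma 1. ∎

## 5 Higher-Order Neural Architectures

A $k$-GNN [12] initializes each $k$-set from its isomorphism type. Each layer aggregates the features of local neighbors, global neighbors, or both. The hierarchical version starts with an ordinary message-passing network, and also initializes each order from the final features of the subsets one order below. A readout is a function of the multisets of features at the orders used.

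**Corollary 2 (Limits of $k$-GNNs).** *For every $\ell\ge24$, there is a pair of connected graphs of maximum degree at most $\Delta$ that $\ell$-WL separates, but on which every local, global or hierarchical $k$-GNN with $k\le5\lfloor\ell/3\rfloor-2$ and constant vertex features returns equal outputs. This holds for all widths, depths and parameters.*

*Proof.* By induction over the layers, each feature is a function of an edge-aware set color in the mixed-order refinement of Remark 1. For the pair of Theorem 2 with $w=\lfloor\ell/3\rfloor$, these colors have equal histograms at every order up to $k$. ∎

For fixed $\ell$, the power of $\ell$-WL is available with $\Theta(n^{\ell-1})$ tuple states through the folklore formulation [7, 11]. A $k$-GNN that matches it on all graphs would need $\Omega(n^{5\lfloor\ell/3\rfloor-1})$ set states when $\ell\ge24$. Saving the factorial thus increases the exponent of $n$.

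The results also limit counting. Two graphs are $\ell$-WL-equivalent exactly when they have equal homomorphism counts from all graphs of treewidth at most $\ell-1$ [4, 5]. Hence, for every $k\ge3$, some pattern of treewidth at most $k-1$ has a homomorphism count that multiset $k$-WL does not determine. For large $k$, Theorem 2 gives such a pattern of treewidth at most $3k/5+O(1)$.

## 6 Discussion and Conclusion

The order of a tuple carries information that set and multiset refinement cannot reconstruct. Both tests lose power at every $k\ge3$, and asymptotically they need at least $5/3$ times the order of the tuple test. The usual colored CFI graphs hide this effect, because their gadgets can all be told apart. It appears once gadgets are interchangeable and the parity constraints depend on how they are interchanged.

These are worst-case results. We have not optimized the threshold $24$ or the degree bound $\Delta$, which is large. We also prove no matching upper bound. The main remaining question is whether multiset WL of order $O(\ell)$ contains $\ell$-WL on all graphs and, if so, what the best constant is.

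## Appendix A: Proofs of the Separation Theorems

**Proof outline.** Section A.1 defines the graphs. Section A.2 finds symmetries that move a parity error while preserving a multiset of vertices, and Section A.3 turns them into unordered systems. Section A.4 records what ordered pebbles enforce. Sections A.5 and A.6 apply these tools to the two theorems. All sums of bits are taken in $\mathbb F_2$.

### A.1 Parity graphs with bundles

A *blueprint* is a connected graph $F$ of minimum degree at least two, together with a collection of bundles. A *bundle* consists of:

- $N\in\{2,3\}$ vertices $u_0,\dots,u_{N-1}$ with the same neighborhood, called its *twins*;
- two edges of $F$ with chosen directions, $(r_1,r_1')$ and $(r_2,r_2')$, called its *signed edges*. Their four ends are its *pointers*.

All twins and pointers, over all bundles, must be distinct. No twin may be adjacent to a twin or to a pointer.

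For distinct twin indices, define a bit $\sigma(i,j)$. If $N=2$, put $\sigma(0,1)=0$ and $\sigma(1,0)=1$. If $N=3$, put $\sigma(i,j)=0$ exactly when $j\equiv i+1\pmod3$. Write $\varepsilon(\pi)\in\mathbb F_2$ for the parity of a permutation $\pi$ of the indices. In both cases,
$$
\sigma(\pi(i),\pi(j))=\sigma(i,j)+\varepsilon(\pi).\tag{A.1}
$$

Let $E(a)$ be the set of edges of $F$ at $a$. We define an ambient graph $\mathcal X$. If $a$ is not a pointer, the vertices *over $a$* are the pairs $(a,\alpha)$ with $\alpha\in\mathbb F_2^{E(a)}$. If $a$ is a pointer, they are the triples $(a,\alpha,i)$, where the *value* $i$ is a twin index of its bundle. There are three kinds of edges.

- **(E1)** For an unsigned edge $ab$, vertices over $a$ and $b$ with vectors $\alpha$ and $\beta$ are adjacent exactly when $\alpha(ab)=\beta(ab)$.
- **(E2)** For a signed edge $(r,r')$, the vertices $(r,\alpha,i)$ and $(r',\beta,j)$ are adjacent exactly when $i\ne j$ and $\alpha(rr')+\beta(rr')=\sigma(i,j)$.
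- **(E3)** A vertex over a pointer, with value $i$, is adjacent to all vertices over the twin $u_i$ of that bundle.

The vertices over each non-twin form a *class*. The vertices over all twins of one bundle together form a single class.

To make the classes recognizable without colors, add one *anchor* for each class, adjacent to all its members. Join the anchors in a path. Attach two leaves to the first anchor and one leaf to every other anchor. We regard the anchors and leaves together as one further class.

A *charge* is a map $q:V(F)\to\mathbb F_2$ that vanishes on twins. Let $X(q)$ be the subgraph of $\mathcal X$ induced by the anchors, the leaves, and the vertices over each $a$ whose vectors satisfy
$$
\sum_{h\in E(a)}\alpha(h)=q(a).\tag{A.2}
$$
This graph is connected through its anchors. For a non-twin $a$, let $\delta_a$ be the charge supported on $a$. Our pairs are
$$
G=X(0),\qquad H=X(\delta_{a_0})
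$$
for a non-twin $a_0$.

### A.2 Moving the charge

Let $\Gamma$ consist of the class-preserving automorphisms $g$ of $\mathcal X$ for which there is a charge $\partial g$ such that
$$
g(X(q))=X(q+\partial g)\qquad\text{for every charge }q.
$$
This is a group, and $\partial(gg')=\partial g+\partial g'$. We use two kinds of elements, both of which fix the anchors and leaves.

*Flips.* Let $D\subseteq E(F)$ have even degree at every twin. The map $\tau_D$ adds $1$ to coordinate $h$ at both ends of each $h\in D$. It preserves (E1)–(E3), and $\partial\tau_D$ is the indicator of the vertices of odd degree in $D$.

*Exchanges.* Choose a transposition $\pi$ of the indices of one bundle, and ends $s_1,s_2$ of its first and second signed edges. The map $\rho$ does three things:

- It renames $u_i$ as $u_{\pi(i)}$, also in the names of edge coordinates.
- It replaces each pointer value $i$ of this bundle by $\pi(i)$.
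- It adds $1$ to the signed-edge coordinate over $s_1$ and over $s_2$.

Rules (E1) and (E3) are preserved. On the two signed edges, both sides of the equation in (E2) change by $1$, by (A.1). Thus $\rho\in\Gamma$ and $\partial\rho=\delta_{s_1}+\delta_{s_2}$.

Let $A$ be a multiset of vertices of $G$. A vertex of $F$ is *free* for $A$ if no member of $A$ lies over it. Two free non-twins $a,b$ are *$A$-linked* if some $g\in\Gamma$ satisfies
$$
g(A)=A,\qquad\partial g=\delta_a+\delta_b.
$$
This is an equivalence relation.

**Lemma 2 (Links).**

1. *Two non-twins joined by a path whose vertices are all free are $A$-linked.*
2. *Consider a bundle with $N$ twins, none of them free. Suppose that at most $2N-2$ members of $A$ lie over its twins, their neighbors and its pointers. Then each of its signed edges has a free end, and any two such ends $s_1,s_2$, one from each edge, are $A$-linked.*

*Proof.* For (1), flip the edges of the path. This fixes every member of $A$.

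For (2), let $P$ be the common neighborhood of the twins, and identify their vectors with elements of $\mathbb F_2^P$. Select one member $(u_i,x_i)$ of $A$ over each twin. At most $N-2\le1$ further members lie over the vertices listed in the hypothesis. In particular, each signed edge has a free end.

We choose distinct indices $i,j$. If there is no further member, choose them arbitrarily. Otherwise $N=3$; call the further member $z$.

- If $z$ lies over $u_t$, or lies over a pointer and has value $t$, choose the two indices other than $t$.
- If $z=(a,\alpha)$ with $a\in P$, then two of the three bits $\alpha(au_t)+x_t(a)$ are equal. Choose their indices.

Let $\rho$ be the exchange for the transposition $(i\,j)$ and the ends $s_1,s_2$. Put
$$
D=\{au_i,\ au_j:\ a\in P,\ x_i(a)\ne x_j(a)\},\qquad g=\tau_D\rho.
$$
The vectors $x_i$ and $x_j$ have even weight, so $D$ has even degree everywhere. Hence $g\in\Gamma$ and $\partial g=\delta_{s_1}+\delta_{s_2}$.

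The map $g$ interchanges $(u_i,x_i)$ and $(u_j,x_j)$. It fixes all vertices over a third twin. It also fixes every vertex that does not lie over the twins, $P$ or the four pointers. It remains to check that it fixes $z$.

If $z$ lies over a pointer, its value is fixed, and its vector is unchanged because $s_1,s_2$ are free. If $z=(a,\alpha)$ with $a\in P$, put $d=x_i(a)+x_j(a)$. Then $g$ acts by
$$
\bigl(\alpha(au_i),\alpha(au_j)\bigr)\longmapsto
\bigl(\alpha(au_j)+d,\ \alpha(au_i)+d\bigr)
$$
and leaves the other coordinates alone. Our choice gives $\alpha(au_i)+\alpha(au_j)=d$, so $z$ is fixed. Therefore $g(A)=A$. ∎

### A.3 From links to unordered systems

**Lemma 3 (Shelters).** *Suppose that each multiset $A$ of at most $k$ vertices of $G$ is assigned a set $Z(A)$ of non-twins that are free for $A$, with the following properties.*

- **(S1)** *If $A'\subseteq A$, then $Z(A)\subseteq Z(A')$.*
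- **(S2)** *If $|A|<k$, then any two vertices of $Z(A)$ are $A$-linked.*
- **(S3)** *If $|A|<k$ and $C$ is a class, then some vertex belongs to $Z(A+y)$ for all $y\in C\cap V(G)$.*

*Then $G,H$ admit an unordered $k$-system.*

*Proof.* Let $\mathcal I$ consist of the pairs $(A,g|_A)$, where $|A|\le k$, $g\in\Gamma$, and $g(X(\delta_a))=H$ for some $a\in Z(A)$. Since $a$ is free, all members of $A$ belong to $X(\delta_a)$. Thus $g|_A$ is a partial isomorphism from $G$ to $H$.

The set $Z(\varnothing)$ is nonempty by (S3) and (S1). Flipping a path from one of its vertices to $a_0$ shows that $\mathcal I$ is nonempty. Property (U1) follows from (S1).

For (U2), let $A,g,a$ be as above, with $|A|<k$. For each class $C$, choose a vertex $b_C$ by (S3). It lies in $Z(A)$, so (S2) gives $g_C\in\Gamma$ with $g_C(A)=A$ and $\partial g_C=\delta_a+\delta_{b_C}$. The map $gg_C$ sends $X(\delta_{b_C})$ onto $H$.

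The class $C$ is not the class over $b_C$, because $b_C$ is free for $A+y$ when $y\in C\cap V(G)$. Therefore $G$ and $X(\delta_{b_C})$ contain the same vertices of $C$, and $gg_C$ maps $C\cap V(G)$ bijectively onto $C\cap V(H)$.

Let $f$ be the union of these bijections. For $y\in C\cap V(G)$, the restriction of $gg_C$ to $A+y$ gives a position in $\mathcal I$. It sends $y$ to $f(y)$ and $A$ to $g(A)$, as required. ∎

### A.4 What ordered pebbles enforce

**Lemma 4.** *Consider a winning position for Duplicator in the bijective game on $G,H$ with at least three pebble pairs.*

1. *Each response lies in the same class as the pebbled vertex.*
2. *If the vertices $(u_i,0)$ are pebbled for all twins of a bundle, there is a permutation $\pi$ such that the response to $(u_i,0)$ lies over $u_{\pi(i)}$.*

*Proof.* Since $F$ has minimum degree at least two, every vertex over $F$ has a neighbor besides its anchor. The leaves are therefore exactly the vertices of degree one, and the anchors are their neighbors. Each anchor is identified by its position on the anchor path, counted from the anchor with two leaves. Thus every class is defined by the same $\mathsf C^2$ formula in both graphs. This proves (1).

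Fix a pointer $r$ of the bundle. By (E3), two vertices of the twin class lie over the same twin exactly when they have a common neighbor over $r$. This is a $\mathsf C^3$ property, which proves (2). ∎

### A.5 Proof of Theorem 1

Start with the complete bipartite graph that has $k-1$ *left* vertices and $k+1$ *right* vertices $b_1,\dots,b_{k+1}$. For $i=1,2$, add two vertices $r_i,r_i'$ that form a triangle with $b_i$. Call the resulting graph $F$. Its only bundle has two of the left vertices as twins $u_0,u_1$, and has signed edges $(r_1,r_1')$ and $(r_2,r_2')$. Put $q=\delta_{b_3}$, $G=X(0)$ and $H=X(q)$.

**The unordered system.** If some left vertex is free for $A$, let $Z(A)$ be the set of free right vertices. Otherwise, let it be the set of free vertices among $b_1,b_2$. Property (S1) is immediate.

For (S2), let $|A|\le k-1$. If a left vertex is free, Lemma 2(1) links all free right vertices through it. Otherwise, $A$ consists of exactly one vertex over each left vertex. Lemma 2(2) then links $r_1$ to $r_2$, and Lemma 2(1) links each $r_i$ to $b_i$.

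For (S3), note that the right vertices free for $A+y$ depend only on the class of $y$. If $b_1$ or $b_2$ is among them, choose it. Otherwise, at most $k-2$ members of $A+y$ lie over the left side, so some left vertex is free. We may then choose any free right vertex, and one exists because there are $k+1$ right vertices. Lemma 3 gives an unordered $k$-system.

**Separation by $k$-WL.** Suppose that Duplicator follows a winning strategy in the $k$-pebble game. Spoiler pebbles $(a,0)$ for every left vertex $a$. By Lemma 4, there is exactly one response $(a,x_a)$ over each left vertex, and the two twins are permuted by some $\pi$. For a right vertex $b$, put
$$
s(b)=\sum_{a\text{ left}}x_a(ab).
$$
Every $x_a$ has even weight, so $\sum_b s(b)=0$.

Suppose that $s(b)\ne q(b)$ for some right vertex $b\notin\{b_1,b_2\}$. Spoiler places his last pebble on $(b,0)$, which is adjacent to all the other pebbled vertices. By (E1), the coordinates of the response must sum to $s(b)$. This contradicts (A.2).

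Hence $s(b_1)+s(b_2)=1$, and $s(b_i)\ne\varepsilon(\pi)$ for some $i\in\{1,2\}$. Write $b,r,r'$ for $b_i,r_i,r_i'$. Spoiler pebbles $(b,0)$. By (E1) and (A.2), its response $(b,\beta)$ satisfies
$$
\beta(br)+\beta(br')=s(b).
$$

He now moves the pebble on $(u_1,0)$ to $(r,0,0)$. By (E3), the response has value $\pi(0)$. By (E1) and (A.2), both its coordinates equal $\beta(br)$. He then moves the pebble on $(u_0,0)$ to $(r',0,1)$. Both coordinates of this response equal $\beta(br')$.

The last two pebbled vertices are adjacent in $G$, so their responses must be adjacent. By (E2), the second response has value $\pi(1)$, and
$$
s(b)=\sigma(\pi(0),\pi(1))=\varepsilon(\pi),
$$
a contradiction. Thus $k$-WL separates $G$ and $H$. Lemma 1 and Proposition 1 give the strict containments. ∎

### A.6 Proof of Theorem 2

We use two standard facts about a graph $L$ of treewidth $w-1$.

- **(T1)** There is a *haven*: a map that assigns to every set $S$ of fewer than $w$ vertices the vertex set $\eta(S)$ of a component of $L-S$, such that $S\subseteq S'$ implies $\eta(S')\subseteq\eta(S)$ [15].
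- **(T2)** There is an *elimination order* on $V(L)$ with the following property. Let $R_e$ be the component containing $e$ in the subgraph induced by $e$ and its predecessors. Then the set $\operatorname{Nb}(R_e)$ of neighbors of $R_e$ outside $R_e$ has size at most $w-1$ [1].

**The frame.** There is a connected graph $B$ of maximum degree at most three, with $O(w)$ edges, such that $\operatorname{tw}(L(B))=w-1$.

Indeed, take a tree decomposition of the line graph of a cubic graph $B_0$, and replace each edge in each bag by its two ends. This gives
$$
\operatorname{tw}(B_0)+1\le2\bigl(\operatorname{tw}(L(B_0))+1\bigr).
$$
Cubic expanders have treewidth linear in their order [8]. We can therefore choose $B_0$ with $O(w)$ edges and $\operatorname{tw}(L(B_0))\ge w-1$. Deleting an edge removes one vertex of the line graph, and lowers its treewidth by at most one. Delete edges until that treewidth is $w-1$, and keep a component that attains it.

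We call the edges of $B$ *wires*, and apply (T1) and (T2) to $L(B)$.

**The blueprint.** Each wire $e$ receives three twins. For each end $v$ of $e$, it also receives five *ports* and two pointers at $v$. Thus each wire owns $17$ vertices of $F$.

Join each twin to all ten ports of its wire. For each $v\in V(B)$, make all ports and pointers at $v$ into a clique $K_v$, which has at most $21$ vertices. The bundle of $e$ consists of its three twins and, at each end, the edge between its two pointers, directed arbitrarily.

Choose any port $a_0$, and put $q=\delta_{a_0}$, $G=X(0)$ and $H=X(q)$. The blueprint has $O(w)$ vertices and maximum degree at most $23$. Consequently, $G$ and $H$ have $O(w)$ vertices, and their degrees are bounded by an absolute constant.

**The unordered system.** Let $|A|\le5w-1$. Let $S(A)$ be the set of wires over whose vertices at least five members of $A$ lie. Then $|S(A)|\le w-1$. Define $Z(A)$ to be the set of free ports and pointers owned by the wires in $\eta(S(A))$.

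Property (S1) follows from (T1). For (S3), both $S(A+y)$ and the non-twins free for $A+y$ depend only on the class of $y$. Any wire in $\eta(S(A+y))$ carries at most four members of $A+y$, so it has a free port.

For (S2), Lemma 2(1) links any two free vertices of one clique $K_v$. We claim that every wire $e=vv'$ outside $S(A)$ links a free vertex of $K_v$ to a free vertex of $K_{v'}$.

- If a twin of $e$ is free, choose a free port of $e$ at each end. These exist because each end has five ports. Lemma 2(1) links them through the free twin.
- If no twin of $e$ is free, Lemma 2(2) applies with $2N-2=4$. It links a free pointer at $v$ to a free pointer at $v'$.

The wires in $\eta(S(A))$ form a connected subgraph of $B$ and avoid $S(A)$. Hence all vertices of $Z(A)$ are linked. Lemma 3 gives an unordered $(5w-1)$-system.

**Storing a wire.** Suppose that Duplicator follows a winning strategy in the game with $3w$ pebble pairs. Spoiler *stores* a wire $e$ by pebbling $(u_i,0)$ for its three twins. By Lemma 4, the responses have the form $(u_{\pi(i)},x_i)$ for a permutation $\pi$. Choose an end $v$ of $e$, and define
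$$
\lambda(e)=\varepsilon(\pi)+\sum_{a\text{ a port of }e\text{ at }v}\ \sum_{i=0}^{2}x_i(au_{\pi(i)}).\tag{A.3}
$$
Each $x_i$ has even weight, so both ends give the same value.

Consider a set $U\subseteq V(B)$ such that every wire with exactly one end in $U$ is stored. Call $U$ *odd* if
$$
\sum_{v\in U}\sum_{a\in K_v}q(a)+\sum_{e\text{ leaving }U}\lambda(e)=1.\tag{A.4}
$$

**Confining the error.** Spoiler maintains a wire $e$ such that exactly the wires of $\operatorname{Nb}(R_e)$ are stored, and the set $V(R_e)$ of ends of the wires in $R_e$ is odd. He starts with the last wire of the elimination order. For this wire, $V(R_e)=V(B)$, which is odd because the total charge is $1$.

At each step he stores $e$. By (T2), at most $w$ wires are now stored, using at most $3w$ pebbles. Consider the components of the graph with vertex set $V(R_e)$ and edge set $R_e\setminus\{e\}$. Every wire leaving one of these components is stored. The left sides of (A.4) for the components sum to the left side for $V(R_e)$, because each wire between two components is counted twice. Hence some component is odd.

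If that component has an edge, its edge set is $R_{e'}$, where $e'$ is its last wire. Moreover, $e'$ precedes $e$, and $\operatorname{Nb}(R_{e'})\subseteq\operatorname{Nb}(R_e)\cup\{e\}$. Spoiler releases the wires outside $\operatorname{Nb}(R_{e'})$ and continues with $e'$. The process therefore ends at an odd singleton $\{v\}$.

**Exposing the error.** Spoiler keeps only the at most three wires at $v$ stored, and treats them one at a time. For each such wire $e$, he pebbles $(a,0)$ for its five ports $a$ at $v$. He also pebbles $(r,0,0)$ and $(r',0,1)$, where $(r,r')$ is its signed edge at $v$. He then releases the three pebbles that store $e$. The successive stages use at most $16$, $20$ and $24$ pebbles, and $24\le3w$.

At the end, one vertex over each $a\in K_v$ is pebbled, and these vertices are pairwise adjacent in $G$. Let $\alpha_a$ be the vector of the response over $a$. Duplicator has preserved adjacency throughout, so:

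- the two coordinates on each unsigned edge of $K_v$ agree, by (E1);
- for a port $a$ of $e$, we have $\alpha_a(au_{\pi(i)})=x_i(au_{\pi(i)})$, where $\pi$ and the $x_i$ are the data that stored $e$;
- the responses over the pointers of $e$ at $v$ have values $\pi(0)$ and $\pi(1)$, by (E3), so their signed-edge coordinates sum to $\varepsilon(\pi)$, by (E2) and (A.1).

Summing (A.2) over $a\in K_v$ and using (A.3) gives
$$
\sum_{a\in K_v}q(a)=\sum_{e\ni v}\lambda(e).
$$
This contradicts the oddness of $\{v\}$. Hence $3w$-WL separates $G$ and $H$. ∎
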